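\documentclass[acmsmall,nonacm]{acmart}

\usepackage{amsmath,amsthm,mathtools}
\usepackage[inline]{enumitem}

\newcommand{\HDQL}{\mathsf{HDQL}}
\newcommand{\Prop}{\mathtt{Prop}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\act}{\mathfrak{a}}
\newcommand{\bact}{\mathfrak{b}}
\newcommand{\at}[1]{@_{#1}\,}
\newcommand{\nec}[1]{[#1]}
\newcommand{\store}[1]{{\downarrow}#1\,{\cdot}\,}
\newcommand{\Forall}[1]{\forall #1\,{\cdot}\,}
\newcommand{\Exists}[1]{\exists #1\,{\cdot}\,}
\newcommand{\ip}[2]{\langle #1\mid #2\rangle}

\begin{document}

\title[Initiality in hybrid-dynamic quantum logic]{Initiality in hybrid-dynamic quantum logic: a counterexample, and a short proof for safe sets of Horn clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
G\u{a}in\u{a} (2024) states that every satisfiable set of Horn clauses of hybrid-dynamic quantum logic has an initial model and obeys Herbrand's theorem.
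We show that both statements are false in this generality: two clauses about one qubit, one of which asserts a Sasaki hook at a named state, refute them.
We then give a short proof of both statements for satisfiable sets that are \emph{safe}.
This means that whenever a hook occurs under retrieve, an implication or a measurement, the clauses determine the projection onto its antecedent.
No other operator is restricted, and none of these positions can be exempted.
The proof unfolds each clause into classical, possibly infinitary, Horn rules and applies the model-intersection argument once.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the initial semantics of hybrid-dynamic quantum logic ($\HDQL$), a modal logic for quantum programs introduced by G\u{a}in\u{a}~\cite{gaina24}.
Its states are the vectors of a Hilbert space, and its Horn clauses may contain hybrid operators, regular actions, quantum negation $\sim$ and the Sasaki hook $\leadsto$.
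The main result of~\cite{gaina24} (Theorem~5.1 and Corollary~5.2) says that every satisfiable set of clauses has an initial model.
A Herbrand theorem (Theorem~5.3) is deduced from it.

Our aim is a simpler proof of these results.
\emph{They cannot be proved at their stated strength, because they are false.}
Over $\CC^2$, with closed propositional symbols $r$ and $s$, the set
\[
\{\ \at{|0\rangle}r,\quad \at{|0\rangle+|1\rangle}(r\leadsto s)\ \}
\]
is satisfiable, has no initial model, and entails a query that has no answer substitution (Proposition~\ref{prop:counter}).

The hook is the only cause of failure.
Call an occurrence of it \emph{guarded} if it lies under retrieve, under a classical or quantum implication, or under a necessity involving a measurement.
We prove initiality and Herbrand's theorem for every satisfiable set of clauses that determines the projection onto the antecedent of each of its guarded hooks (Definition~\ref{def:safe}).
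This covers all satisfiable sets without guarded hooks, in any dimension and with any number of clauses.
The proof has two steps.
\begin{enumerate}
\item Gates and measurements are functions, so the states that an action reaches from a term are again given by terms.
A clause therefore unfolds into classical Horn rules, by a table with one row per operator.
The table does not depend on the program.
\item A Horn rule that holds in all models of the program holds in their intersection, provided that its terms have the same values in all these structures.
\end{enumerate}
The table also explains the counterexample.
A hook unfolds into a projection term, and such a term can change its value from one model to another.

The closest earlier arguments are the layered ones of~\cite{gaina24} and its predecessors~\cite{gf15,gaina17,gt19}, which treat basic sentences first and then lift initiality through the sentence operators.
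The tools that replace them here are classical.
The unfolding is the standard translation of hybrid logic~\cite{abm01}, in the functional style of Ohlbach~\cite{ohlbach91}.
The second step is the model-intersection argument of van Emden and Kowalski~\cite{vek76}.
Quantum negation is read through the orthogonality relation, as by Goldblatt~\cite{goldblatt74}, and the hook is read as a modality for a projection, as by Baltag and Smets~\cite{bs06}.
Our contribution is the reduction of $\HDQL$ clauses to these tools, the counterexample, and the corrected hypothesis.
We take definitions from~\cite{gaina24}, but use none of its results.

\section{Hilbert spaces}

We write $P_\X$ for the orthogonal projection onto a closed subspace $\X$.
Thus $v-P_\X v\perp\X$ for every vector $v$.
The \emph{Sasaki hook} of two closed subspaces is $\X\leadsto\Y\coloneqq(\X\cap(\X\cap\Y)^\perp)^\perp$.
We need one standard identity.

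\begin{lemma}\label{lem:hook}
$v\in\X\leadsto\Y$ iff $P_\X v\in\Y$.
\end{lemma}
\begin{proof}
Let $\mathcal Z=\X\cap(\X\cap\Y)^\perp$, the orthocomplement of $\X\cap\Y$ inside $\X$.
Since $v-P_\X v\perp\mathcal Z$, we have $v\perp\mathcal Z$ iff $P_\X v\perp\mathcal Z$ iff $P_\X v\in\X\cap\Y$.
\end{proof}

\section{Hybrid-Dynamic Quantum Logic}

We recall the logic over the signature for which the main results of~\cite{gaina24} are stated.

\subsection{Signatures}
Fix a complex Hilbert space $\Hil$, with unitary transformations named by the symbols in a set $U$ and measurements named by the symbols in a set $Q$.
A measurement is a total function that sends $v$ to $P_\X v/\|P_\X v\|$ when $P_\X v\neq0$, for some closed subspace $\X$.
Its remaining values play no role in our positive results.
These data form a first-order structure $\W$ with a sort of scalars and a sort of vectors.
Its operations include vector addition, scalar multiplication and the inner product.

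The signature is $\Delta_\W=(\Sigma_\W,E_\W,\Prop)$.
Here $\Sigma_\W$ extends the signature of $\W$ by a constant for each scalar and each vector, and $E_\W$ is the positive diagram of $\W$.
The set $\Prop$ of propositional symbols has a distinguished subset $\Prop^c$ of \emph{closed} symbols.
All variables range over vectors.

\subsection{Models}
A \emph{quantum model} $A$ consists of:
\begin{enumerate}
\item a first-order model of $E_\W$ that is a Hilbert space, with set of vectors $|A|$, in which the symbols of $U$ and $Q$ denote unitary transformations and measurements;\footnote{Scalar constants denote themselves. This is implicit in~\cite{gaina24}, where the homomorphism given by the diagram is used as one that is the identity on scalars.}
\item a set $p^A\subseteq|A|$ for each $p\in\Prop$, which is a closed subspace if $p\in\Prop^c$.
\end{enumerate}
A \emph{homomorphism} $h:A\to B$ is a first-order homomorphism that is the identity on scalars and satisfies $h(p^A)\subseteq p^B$ for all $p\in\Prop$.

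By the diagram, $w\mapsto w^A$ preserves all operations, so it is a linear isometry.
We use it to regard $\W$ as a substructure of every model; thus $\Hil\subseteq|A|$.
Homomorphisms fix $\Hil$ pointwise and, being isometries, are injective.
Consequently:
\begin{equation}\label{eq:hom}
\text{if $h:A\to B$ and $|B|=\Hil$, then $|A|=\Hil$ and $h$ is the identity map.}
\end{equation}

\subsection{Sentences and satisfaction}
An \emph{action} $\act$ is a regular expression over $U\cup Q$, built with composition, union and iteration.
Let $L(\act)$ be its language.
For a word $f=f_1\cdots f_n$ and a term $t$, we write $f(t)$ for the term $f_n(\cdots f_1(t)\cdots)$.
The relation that $\act$ denotes in $A$ is the union of the graphs of the functions $f^A$ with $f\in L(\act)$.
This is the usual relational semantics, since composition distributes over unions.

\emph{Sentences} are built from propositional symbols by the operators below, where $k$ is a vector term, $z$ is a variable and $X$ is a set of variables.
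Relative to a valuation of its free variables, each sentence $\gamma$ denotes a set $\gamma^A\subseteq|A|$.
We write $A\models^v\gamma$ for $v\in\gamma^A$.
\begin{itemize}
\item $\wedge$, $\neg$ and $\sim$ denote intersection, complement and orthocomplement;
\item $A\models^v\at{k}\gamma$ iff $\gamma$ holds at the value of $k$;
\item $A\models^v\nec{\act}\gamma$ iff $\gamma$ holds at $f^A(v)$ for all $f\in L(\act)$;
\item $A\models^v\store{z}\gamma$ iff $\gamma$ holds at $v$ when $z$ has the value $v$;
\item $A\models^v\Forall{X}\gamma$ iff $\gamma$ holds at $v$ under all valuations $X\to|A|$.
\end{itemize}
The last four operators are called retrieve, necessity, store and universal quantification.
The operators $\Rightarrow$ and $\exists$ are the classical abbreviations.
Sentences have no free variables unless a valuation or substitution is in use.

We write $A\models\gamma$ if $\gamma^A=|A|$, and call $A$ a \emph{model of $\Gamma$} if $A\models\gamma$ for all $\gamma\in\Gamma$.
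It is \emph{initial} if it has exactly one homomorphism to each model of $\Gamma$.
For $w\in\Hil$, the notation $\Gamma\models^w\gamma$ means that $A\models^w\gamma$ for all models $A$ of $\Gamma$.

\subsection{Closed sentences}
The \emph{closed} sentences are given by
\[
\rho\Coloneqq r\mid{\sim}\rho\mid\rho\wedge\rho\mid\nec{\bact}\rho\mid\Forall{X}\rho,
\]
where $r\in\Prop^c$ and the action $\bact$ uses only symbols from $U$.
They contain no terms, and hence no free variables.
They denote closed subspaces, because closed subspaces are stable under orthocomplements, intersections and unitary preimages.
For closed $\rho_1$ and $\rho_2$, the \emph{hook} $\rho_1\leadsto\rho_2$ is the closed sentence ${\sim}(\rho_1\wedge{\sim}(\rho_1\wedge\rho_2))$.
It denotes $\rho_1^A\leadsto\rho_2^A$, and $\rho_1$ is its \emph{antecedent}.

\section{Initiality}

The \emph{basic sentences} $\varphi$ and the \emph{Horn clauses} $\gamma$ of~\cite{gaina24} are
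\begin{align*}
\varphi&\Coloneqq p\mid\varphi\wedge\varphi\mid\at{k}\varphi\mid\nec{\act}\varphi\mid\store{z}\varphi,\\
\gamma&\Coloneqq p\mid\gamma\wedge\gamma\mid\at{k}\gamma\mid\nec{\act}\gamma\mid\store{z}\gamma\mid\Forall{X}\gamma\mid\varphi\Rightarrow\gamma\mid{\sim}\varphi\mid\rho_1\leadsto\rho_2,
\end{align*}
where $\rho_1$ is closed and basic, and $\rho_2$ is a closed Horn clause.
Inside clauses we treat $\Rightarrow$ and $\leadsto$ as constructors.
The candidate for the initial model is the one called $(W^\Gamma,M^\Gamma)$ in~\cite[Definition~4.1]{gaina24}.

\begin{definition}[Canonical model]\label{def:canonical}
For a set of sentences $\Gamma$, the model $I^\Gamma$, or simply $I$, has the first-order part $\W$ and
\[
p^I=\{w\in\Hil\mid w\in p^A\text{ for all models $A$ of $\Gamma$}\}.
\]
\end{definition}
This is a quantum model: for $p\in\Prop^c$, the set $p^I$ is the intersection of the closed subspaces $\Hil\cap p^A$ of $\Hil$.

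\subsection{Examples}\label{sec:examples}
Let $\Hil=\CC^2$, $e=|0\rangle$ and $d=|0\rangle+|1\rangle$, and let $r,s\in\Prop^c$.
Consider the set of Horn clauses
\[
\Gamma_0=\{\at{e}r,\ \at{d}(r\leadsto s)\}
\]
and the set of basic sentences $E_0=\{\at{x}s,\ \at{k}s\}$, where $k$ is the term $e+\ip{e}{x}(-e)$.

\begin{proposition}\label{prop:counter}
$\Gamma_0$ is satisfiable, and:
\begin{enumerate}
\item $\Gamma_0\models^d r\leadsto s$, but $I^{\Gamma_0}\not\models^d r\leadsto s$;
\item $\Gamma_0$ has no initial model;
\item for each $w\in\Hil$ we have $\Gamma_0\models^w\Exists{x}\bigwedge E_0$, but $\Gamma_0\models^w\Forall{Y}\bigwedge\theta(E_0)$ holds for no substitution $\theta:\{x\}\to T_{\Sigma_\W}(Y)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Define two models on $\W$ by
\[
r^A=s^A=\CC e,\qquad\qquad r^B=\Hil,\quad s^B=\CC d.
\]
By Lemma~\ref{lem:hook}, both satisfy $\Gamma_0$.
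Note that $s^A\cap s^B=\{0\}$.
On the other hand, in every model $C$ of $\Gamma_0$ the vector $v_C=P_{r^C}d$ satisfies
\[
v_C\in s^C\qquad\text{and}\qquad\ip{e}{v_C}=\ip{e}{d}=1,
\]
by Lemma~\ref{lem:hook} and because $e\in r^C$.
In particular, $s^C\neq\{0\}$.
\begin{enumerate}
\item We have $s^I\subseteq s^A\cap s^B=\{0\}$, so $I$ is not a model of $\Gamma_0$.
It satisfies $\at{e}r$, so it violates the other clause.
\item An initial model $C$ would map to $A$ and to $B$.
By~\eqref{eq:hom}, $s^C\subseteq s^A\cap s^B=\{0\}$, which is impossible.
\item In a model $C$ of $\Gamma_0$, the value $v_C$ for $x$ is a witness, since it gives $k$ the value $0\in s^C$.
Suppose that $\theta$ exists, and give all variables in $Y$ the value $0$.
Then $\theta(x)$ has the same value in $A$ and in $B$, and this value lies in $s^A\cap s^B=\{0\}$.
So $\theta(k)$ has the value $e\notin s^B$, a contradiction.\qedhere
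\end{enumerate}
\end{proof}

The three items refute Theorem~5.1, Corollary~5.2 and Theorem~5.3 of~\cite{gaina24}, respectively.
The gap is in the hook case of the proof of that Theorem~5.1.
The hypothesis $\Gamma\models^w\rho_1\leadsto\rho_2$ is given for one vector $w$, but is applied to every vector satisfying $\rho_1$.

Other operators can play the part of retrieve.
Let $r'$ be a third closed symbol, interpreted as $\CC d$ in $A$ and $B$.
Let $q$ be the measurement onto $\CC d$, with value $0$ on $d^\perp$.
Replace the second clause of $\Gamma_0$ by any one of the sets
\[
\{\at{d}r',\ r'\Rightarrow(r\leadsto s)\},\qquad
\{\at{d}r',\ r'\leadsto(r\leadsto s)\},\qquad
\{\nec{q}(r\leadsto s)\}.
\]
The result holds in $A$ and $B$ and entails $\Gamma_0$, so the proof above applies to it unchanged.
Hence none of the four kinds of guard in the next definition can be omitted.

\begin{definition}[Safe sets of clauses]\label{def:safe}
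An occurrence of a hook in a clause is \emph{guarded} if it lies in the scope of a retrieve, of $\Rightarrow$, of another hook, or of a necessity whose action contains a measurement symbol.
A set of sentences $\Gamma$ \emph{determines} a closed basic sentence $\rho$ if
\[
P_{\rho^A}w=P_{\rho^I}w\qquad\text{for all models $A$ of $\Gamma$ and all $w\in\Hil$,}
\]
where $I=I^\Gamma$.
A set of Horn clauses is \emph{safe} if it determines the antecedent of every guarded hook that occurs in it.
\end{definition}

A set without guarded hooks is safe.
A guarded hook is also allowed when the program specifies its antecedent completely.
Indeed, suppose that for each vector $a$ of an orthonormal basis of $\Hil$, a satisfiable set $\Gamma$ contains $\at{a}\rho$ or $\at{a}{\sim}\rho$.
Then $P_{\rho^I}$ and all the $P_{\rho^A}$ fix the basis vectors of the first kind and annihilate the others (see~\eqref{eq:basic} below), so $\Gamma$ determines $\rho$.

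\subsection{Rule level}
For each closed basic sentence $\rho$ we add a unary function symbol $\pi_\rho$, which every model $A$ interprets as $P_{\rho^A}$.
These symbols are only notation for the proof, and homomorphisms need not preserve them.
An \emph{atom} is a formula $p(t)$, which says that the value of the term $t$ lies in $p^A$.
A \emph{rule} is a classical formula
\[
\Forall{Z}(\Phi\to\alpha),
\]
where $\Phi$ is a possibly infinite set of atoms, read conjunctively, and $\alpha$ is an atom or has the form $t\perp t'$.
An atom counts as a rule with $Z=\Phi=\emptyset$.

For a clause $\gamma$ and a vector term $t$, define a set of rules $R_t(\gamma)$ as follows.
Bound variables are always chosen fresh.
\begin{align*}
R_t(p)&=\{p(t)\}\\
R_t(\gamma_1\wedge\gamma_2)&=R_t(\gamma_1)\cup R_t(\gamma_2)\\
R_t(\at{k}\gamma)&=R_k(\gamma)\\
R_t(\nec{\act}\gamma)&=\textstyle\bigcup_{f\in L(\act)}R_{f(t)}(\gamma)\\
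R_t(\store{z}\gamma)&=R_t(\gamma)[t/z]\\
R_t(\Forall{X}\gamma)&=\{\Forall{X\cup Z}(\Phi\to\alpha)\mid\Forall{Z}(\Phi\to\alpha)\in R_t(\gamma)\}\\
R_t(\varphi\Rightarrow\gamma)&=\{\Forall{Z}(R_t(\varphi)\cup\Phi\to\alpha)\mid\Forall{Z}(\Phi\to\alpha)\in R_t(\gamma)\}\\
R_t({\sim}\varphi)&=\{\Forall{y}(R_y(\varphi)\to y\perp t)\}\\
R_t(\rho_1\leadsto\rho_2)&=R_{\pi_{\rho_1}(t)}(\rho_2)
\end{align*}
A basic sentence $\varphi$ uses only the first five rows.
So $R_t(\varphi)$ is a set of atoms, and the rows for $\Rightarrow$ and $\sim$ do produce rules.

\begin{lemma}[Unfolding]\label{lem:unfold}
In every model and under every valuation, a Horn clause $\gamma$ holds at the value of $t$ iff all rules in $R_t(\gamma)$ hold.
\end{lemma}
\begin{proof}
By induction on $\gamma$, for all $t$ and all valuations at once.
The first five rows restate the definition of satisfaction.
The next two distribute $\forall X$, respectively a premise, over a conjunction; the premise may be moved inside $\forall Z$ because $Z$ is fresh.
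The row for $\sim$ is the definition of the orthocomplement.
The last row is Lemma~\ref{lem:hook}.
\end{proof}

In particular, a basic sentence $\varphi$ at $w\in\Hil$ amounts to a set of atoms whose terms are ground $\Sigma_\W$-terms.
Its truth at $w$ is therefore preserved by homomorphisms, and Definition~\ref{def:canonical} gives
\begin{equation}\label{eq:basic}
I^\Gamma\models^w\varphi\quad\text{iff}\quad\Gamma\models^w\varphi.
\end{equation}

Unguarded hooks can be removed altogether.

\begin{lemma}\label{lem:unguarded}
Replacing the unguarded occurrences of $\leadsto$ in a clause $\gamma$ by $\Rightarrow$ does not change the models of $\gamma$.
\end{lemma}
\begin{proof}
We have $A\models\gamma$ iff $R_x(\gamma)$ holds for all values of a fresh variable $x$.
An unguarded hook contributes to $R_x(\gamma)$ sets of the form $R_{f(x)}(\rho_1\leadsto\rho_2)$, with $f$ a word over $U$.
The rows for store and $\forall$ act vacuously on these sets, since a hook has no free variables.
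As $f^A$ is onto, such a set holds for all $x$ iff $P_{\rho_1^A}$ maps $|A|$ into $\rho_2^A$, that is, iff $\rho_1^A\subseteq\rho_2^A$.
The set $R_{f(x)}(\rho_1\Rightarrow\rho_2)$ holds for all $x$ under exactly the same condition.
\end{proof}

\section{Upper level}

It remains to check a single rule in the canonical model.

\begin{theorem}\label{th:transfer}
Let $\Gamma$ be a satisfiable set of sentences, not necessarily clauses.
Let $\gamma$ be a Horn clause such that $\Gamma$ determines the antecedent of every hook in $\gamma$.
Then $\Gamma\models^w\gamma$ implies $I^\Gamma\models^w\gamma$, for all $w\in\Hil$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:unfold}, each rule $\Forall{Z}(\Phi\to\alpha)$ in $R_w(\gamma)$ holds in all models of $\Gamma$, and we must show that it holds in $I$.
Take a valuation $Z\to\Hil$ under which $\Phi$ holds in $I$.
Each term of the rule has the same value in $I$ as in every model of $\Gamma$, since $\W$ is a common substructure and, by hypothesis, the projections involved agree on $\Hil$.

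By the definition of $I$, the atoms in $\Phi$ hold in every model of $\Gamma$.
Hence so does $\alpha$.
If $\alpha$ is an atom, it holds in $I$ by the definition of $I$.
If $\alpha$ is $t\perp t'$, then two vectors of $\Hil$ are orthogonal in some model, because $\Gamma$ is satisfiable, and so they are orthogonal in $\Hil$.
\end{proof}

\begin{corollary}[Initiality]\label{cor:init}
If $\Gamma$ is a satisfiable safe set of Horn clauses, then $I^\Gamma$ is an initial model of $\Gamma$.
\end{corollary}
\begin{proof}
Replace the unguarded hooks by $\Rightarrow$.
By Lemma~\ref{lem:unguarded}, this preserves the class of models, hence also $I$ and the sentences that $\Gamma$ determines.
Theorem~\ref{th:transfer} now applies to every clause at every $w\in\Hil$, so $I$ is a model of $\Gamma$.
For a model $A$ of $\Gamma$, the inclusion $\Hil\subseteq|A|$ is a homomorphism $I\to A$ because $p^I\subseteq p^A$.
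It is the only one, because homomorphisms fix $\Hil$.
\end{proof}

A \emph{query} is a sentence $\Exists{X}\bigwedge E$, where $E$ is a finite set of basic sentences with free variables in $X$.

\begin{theorem}[Herbrand's theorem for safe sets]\label{th:herbrand}
Let $\Gamma$ be a satisfiable safe set of Horn clauses, $\Exists{X}\bigwedge E$ a query, and $w\in\Hil$.
The following are equivalent:
\begin{enumerate}
\item $\Gamma\models^w\Exists{X}\bigwedge E$;
\item $I^\Gamma\models^w\Exists{X}\bigwedge E$;
\item $\Gamma\models^w\Forall{Y}\bigwedge\theta(E)$ for some substitution $\theta:X\to T_{\Sigma_\W}(Y)$.
\end{enumerate}
\end{theorem}
\begin{proof}
At $w$, the set $E$ unfolds into the set of atoms $\Phi=\bigcup_{\varphi\in E}R_w(\varphi)$.
The first five rows of the table commute with substitutions, so $\theta(E)$ unfolds into $\theta(\Phi)$.
\begin{description}
\item[$(1)\Rightarrow(2)$] By Corollary~\ref{cor:init}, $I$ is a model of $\Gamma$.
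\item[$(2)\Rightarrow(3)$] Some valuation $\theta:X\to\Hil$ makes $\Phi$ true in $I$.
The vectors of $\Hil$ are constants, so $\theta$ is a substitution with $Y=\emptyset$.
The ground atoms in $\theta(\Phi)$ hold in $I$, and hence in every model of $\Gamma$.
\item[$(3)\Rightarrow(1)$] In a model of $\Gamma$, give the variables in $Y$ the value $0$.
The values of the terms $\theta(x)$ then form a valuation of $X$ that makes $\Phi$ true.\qedhere
\end{description}
\end{proof}

This completes the proof of the corrected results.
We end by showing that the requirement on antecedents is forced: an undetermined antecedent that holds at some nonzero vector of $I$ always leads to a counterexample.

\begin{proposition}\label{prop:sharp}
Let $\Gamma$ be a satisfiable safe set of Horn clauses, and $I=I^\Gamma$.
Let $\rho$ be a closed basic sentence with $\rho^I\neq\{0\}$ that $\Gamma$ does not determine.
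Let $s\in\Prop^c$ occur in neither $\Gamma$ nor $\rho$.
Then, for some $w\in\Hil$, the set $\Gamma\cup\{\at{w}(\rho\leadsto s)\}$ is satisfiable and has no initial model.
\end{proposition}
\begin{proof}
Choose a model $A$ of $\Gamma$ and $v\in\Hil$ with $P_{\rho^A}v\neq P_{\rho^I}v$, and put $b=v-P_{\rho^I}v$.
By~\eqref{eq:basic}, $\rho^I\subseteq\rho^A$, so
\[
c\coloneqq P_{\rho^A}b=P_{\rho^A}v-P_{\rho^I}v\neq0.
\]
Take a nonzero $a\in\rho^I$ and let $w=a+b$.
Then $P_{\rho^I}w=a$ and $P_{\rho^A}w=a+c$.
Since $\ip{a}{c}=\ip{a}{b}=0$, we have $a\notin\CC(a+c)$.

Reinterpret $s$ as $\CC a$ in $I$ and as $\CC(a+c)$ in $A$.
By Corollary~\ref{cor:init} and Lemma~\ref{lem:hook}, this gives models $I'$ and $A'$ of the enlarged set.
Suppose that this set has an initial model $C$.
The homomorphism $C\to I'$ and~\eqref{eq:hom} give $|C|=\Hil$ and $\rho^C\subseteq\rho^I$.
As $C$ is a model of $\Gamma$, \eqref{eq:basic} gives $\rho^C=\rho^I$.
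Hence $a=P_{\rho^C}w\in s^C$.
The homomorphism $C\to A'$ now yields $a\in\CC(a+c)$, a contradiction.
\end{proof}

\section{Conclusions}

Initiality and Herbrand's theorem fail for general satisfiable sets of Horn clauses of $\HDQL$, and hold for the safe ones.
The restriction concerns only the Sasaki hook.
If $\rho_1\leadsto\rho_2$ were read as the implication $\rho_1\Rightarrow\rho_2$, or as the inclusion $\Forall{x}\at{x}(\rho_1\Rightarrow\rho_2)$ that the argument in~\cite{gaina24} sets out to prove, every clause would be free of hooks.
Under either reading, Theorem~\ref{th:transfer}, Corollary~\ref{cor:init} and Theorem~\ref{th:herbrand} give the three statements of~\cite{gaina24} with no added hypothesis.

The argument in~\cite{gaina24} compares entailment with truth in the canonical model operator by operator.
It does so first for basic sentences, with an inner induction on actions, and then again for clauses.
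It also relies on a satisfaction condition for substitutions, for whose proof it refers to~\cite{gaina17}.
Here each operator is handled by one row of a table that mentions neither $\Gamma$ nor $I^\Gamma$, and the comparison is made once, for one shape of rule.
Quantum negation becomes a rule with an orthogonality statement as its conclusion, which is where satisfiability is needed.
The results of~\cite{gaina17,gt19} concern logics without the quantum connectives, but with equations, which call for quotient constructions; we do not reprove them.

Safety is a sufficient condition.
Section~\ref{sec:examples} and Proposition~\ref{prop:sharp} limit how far it can be relaxed, but they do not characterize the individual sets of clauses that have an initial model.

\begin{thebibliography}{9}

\bibitem{abm01}
C.~Areces, P.~Blackburn and M.~Marx.
Hybrid logics: characterization, interpolation and complexity.
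\emph{J. Symbolic Logic} 66 (2001), 977--1010.

\bibitem{bs06}
A.~Baltag and S.~Smets.
LQP: the dynamic logic of quantum information.
\emph{Math. Structures Comput. Sci.} 16 (2006), 491--525.

\bibitem{vek76}
M.~H. van Emden and R.~A. Kowalski.
The semantics of predicate logic as a programming language.
\emph{J. ACM} 23 (1976), 733--742.

\bibitem{gaina17}
D.~G\u{a}in\u{a}.
Foundations of logic programming in hybrid logics with user-defined sharing.
\emph{Theoret. Comput. Sci.} 686 (2017), 1--24.

\bibitem{gaina24}
D.~G\u{a}in\u{a}.
Foundations of logic programming in hybrid-dynamic quantum logic.
arXiv:2406.02085, version of June 2024.

\bibitem{gf15}
D.~G\u{a}in\u{a} and K.~Futatsugi.
Initial semantics in logics with constructors.
\emph{J. Logic Comput.} 25 (2015), 95--116.

\bibitem{gt19}
D.~G\u{a}in\u{a} and I.~\c{T}u\c{t}u.
Horn clauses in hybrid-dynamic first-order logic.
arXiv:1905.04146, 2019.

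\bibitem{goldblatt74}
R.~I. Goldblatt.
Semantic analysis of orthologic.
\emph{J. Philos. Logic} 3 (1974), 19--35.

\bibitem{ohlbach91}
H.~J. Ohlbach.
Semantics-based translation methods for modal logics.
\emph{J. Logic Comput.} 1 (1991), 691--746.

\end{thebibliography}

\end{document}
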